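# The Price of a Causal Razor: All Trade-offs between Frugality and Parameter Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frugality selects the Markovian DAGs with the fewest edges, and parameter minimality selects those with the fewest parameters. Lam [2023] showed that for multinomial models the two razors agree under restricted faithfulness, and gave an example where they differ by one edge and two parameters. We determine how large the disagreement can be. For $n$ binary variables, we characterize all limiting trade-off curves between edge density and the normalized logarithm of the number of parameters. Apart from monotonicity, the only constraint is an elementary counting bound. This remains true for strictly positive distributions satisfying both adjacency faithfulness and unique frugality. In particular, there may be no Markovian DAG that is even approximately good by both standards. We also show that, in the worst case, parameter minimality multiplies the number of edges by $(1-o(1))\,n/2$, and frugality multiplies the number of parameters by $2^{n-\Theta(\log n)}$.

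## 1 Introduction

Observational data are usually compatible with many causal hypotheses, and a search procedure chooses among them by some standard of simplicity. Lam [2023] calls such standards *causal razors* and arranges thirteen of them by logical strength. Two are central to score-based search over directed acyclic graphs (DAGs). *Frugality* counts edges [Forster et al., 2018; Raskutti and Uhler, 2018]. *Parameter minimality* counts parameters, as the Bayesian information criterion (BIC) does.

For multinomial models, Lam proves that restricted faithfulness makes the two razors select the same Markov equivalence class. He also shows that they can conflict without it. In his example, the frugal DAG has 5 edges and 37 parameters, and the parameter-minimal DAG has 6 edges and 35 parameters.

This leaves the stakes of the conflict open. Perhaps each razor is always nearly optimal by the other's standard. Perhaps some third DAG is always a good compromise. Or perhaps one of these holds under an assumption slightly weaker than restricted faithfulness. We show that all three hopes fail.

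A small example displays the mechanism. A switch $X_z$ decides which of two sources, $X_1$ or $X_2$, is noisily copied to an output $X_y$. The switch and the sources are independent fair coins. Once the switch is known, the output carries information about only one source, so $X_1$ and $X_2$ remain independent given $X_z$ and $X_y$. Both DAGs in Table 1 are therefore Markovian. For almost all noise levels, $\mathcal G^*$ is the only frugal DAG, yet $\mathcal G'$ has fewer parameters (**Appendix C.1**).

| DAG | Arrows | Edges | Parameters |
|---|---|---|---|
| $\mathcal G^*$ | $z\to y,\ 1\to y,\ 2\to y$ | 3 | 11 |
| $\mathcal G'$ | $z\to y,\ 1\to y,\ z\to 2,\ y\to 2$ | 4 | 10 |

*Table 1: Two explanations of a noisy switch.*

Our main theorem uses larger switches to realize every trade-off that counting does not forbid. For instance, there are distributions with one Markovian DAG of $o(n^2)$ edges and another of $2^{(1/2+o(1))n}$ parameters, although every Markovian DAG has either $2^{(1-o(1))n}$ parameters or at least $3/4-o(1)$ of all possible edges. The frugal DAG in the theorem satisfies every structural razor in Lam's hierarchy that does not entail orientation faithfulness. Thus his agreement theorem has no approximate version under any combination of those razors.

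To our knowledge, no gap growing with $n$ has been established before. Besides Lam's example, the closest work is by Chickering and Meek [2002], who give four-variable examples of inclusion-optimal DAGs that are not parameter-minimal. Chickering et al. [2004] prove that minimizing parameters is NP-hard, and Teh et al. [2024] continue the logical comparison of minimality assumptions.

Several of our tools are borrowed. Switches are a standard source of context-specific independence [Boutilier et al., 1996]. Canonne et al. [2017] use a block of bits as a pointer into a list of distributions to prove lower bounds for testing. Combining distributions so as to retain the dependencies of each goes back at least to Geiger and Pearl [1993], and our genericity argument is that of Meek [1995]. We also use the well-known expansion of point–hyperplane incidence graphs [Alon, 1986].

**Section 2** fixes notation. **Section 3** characterizes the possible trade-offs, and **Section 4** treats the worst-case price of each razor. **Section 5** draws consequences for scoring criteria, and **Section 6** concludes. The longer proofs and the constructions are in the **Appendix**.

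## 2 Basic Terminologies

Let $V$ be a set of $n\ge2$ vertices, each carrying a variable $X_v$ with values $\pm1$. Logarithms are to base 2. For a DAG $\mathcal G$ over $V$, write $\mathtt E(\mathcal G)$ for its edge set, $\mathtt{pa}(v,\mathcal G)$ for the parents of $v$, and $\Delta(\mathcal G)$ for its largest in-degree. Its number of parameters is
$$|\mathtt{param}(\mathcal G)|=\sum_{v\in V}2^{|\mathtt{pa}(v,\mathcal G)|}.$$
Hence
$$n\le|\mathtt{param}(\mathcal G)|<2^n,\qquad 2^{\Delta(\mathcal G)}\le|\mathtt{param}(\mathcal G)|\le n\,2^{\Delta(\mathcal G)}.\tag{1}$$

A DAG is *Markovian* to a distribution $\mathcal P$ if each of its d-separations is a conditional independence (CI) of $\mathcal P$. These DAGs form the class $\mathbb{CMC}(\mathcal P)$. We use two standard facts [Lauritzen, 1996].

- **(M1)** $\mathcal G$ is Markovian if and only if $\mathcal P$ is a product of conditional distributions, one for each variable given its parents.
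- **(M2)** Suppose $\mathcal G$ is Markovian, $u$ precedes $v$ in a topological order, and they are non-adjacent. Then $X_u$ and $X_v$ are independent given the other predecessors of $v$.

> **Definition 2.1** (Razors, following Lam [2023]). Each class below consists of Markovian DAGs.
>
> - $\mathbb{Fr}(\mathcal P)$ contains those with the fewest edges, called *frugal*.
> - $\mathbb{ParamM}(\mathcal P)$ contains those with the fewest parameters, called *param-minimal*.
> - $\mathbb{uFr}(\mathcal P)$ equals $\mathbb{Fr}(\mathcal P)$ if all frugal DAGs are Markov equivalent, and is empty otherwise. $\mathbb{uParamM}(\mathcal P)$ is defined likewise.
> - $\mathbb{AdjF}(\mathcal P)$ contains the *adjacency-faithful* DAGs: adjacent variables are dependent given every set of other variables.
> - $\mathbb{OriF}(\mathcal P)$ contains the *orientation-faithful* DAGs: the ends of an unshielded collider are dependent given every set containing its middle vertex, and the ends of an unshielded non-collider are dependent given every set omitting it.
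> - $\mathbb{ResF}(\mathcal P)=\mathbb{AdjF}(\mathcal P)\cap\mathbb{OriF}(\mathcal P)$ contains the *restricted-faithful* DAGs.

By (M2), every Markovian DAG contains the skeleton of every adjacency-faithful DAG. So an adjacency-faithful DAG is frugal, and all frugal DAGs share its skeleton.

**Theorem 2.2** [Raskutti and Uhler, 2018; Lam, 2023, Theorems 4.1 and 5.4]. *Every multinomial distribution satisfies $\mathbb{ResF}(\mathcal P)\subseteq\mathbb{uFr}(\mathcal P)\cap\mathbb{uParamM}(\mathcal P)$.*

## 3 Trade-off Regions

Edge counts range up to $\binom n2$ and parameter counts up to $2^n-1$. We put both on the unit interval.

> **Definition 3.1** (Trade-off region). Set
> $$p(\mathcal G)=\frac{\log|\mathtt{param}(\mathcal G)|}{n},\qquad e(\mathcal G)=\frac{|\mathtt E(\mathcal G)|}{\binom n2}.$$
> The *trade-off region* of $\mathcal P$ is
> $$R(\mathcal P)=\{(\beta,\eta)\in[0,1]^2:\ p(\mathcal G)\le\beta\text{ and }e(\mathcal G)\le\eta\text{ for some }\mathcal G\in\mathbb{CMC}(\mathcal P)\}.$$

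The region records which pairs of budgets can be met together. The param-minimal DAGs determine its leftmost coordinate, and the frugal DAGs determine its lowest. If $\mathcal G\in\mathbb{ResF}(\mathcal P)$, then **Theorem 2.2** makes it the rectangle $[p(\mathcal G),1]\times[e(\mathcal G),1]$, and there is nothing to trade.

One constraint holds for purely graphical reasons. Let $c(t)=2t-t^2$, which increases strictly from 0 to 1 on $[0,1]$.

**Lemma 3.2.** *Every DAG satisfies $e(\mathcal G)\le c(p(\mathcal G))+1/n$.*

*Proof.* Write $\Delta=\Delta(\mathcal G)$. Counting parents along a topological order gives
$$|\mathtt E(\mathcal G)|\le\sum_{i=0}^{n-1}\min(i,\Delta)=\binom n2-\binom{n-\Delta}2.$$
Thus $e(\mathcal G)\le1-(1-\frac\Delta n)(1-\frac\Delta{n-1})\le c(\Delta/n)+1/n$. By (1), $\Delta/n\le p(\mathcal G)$. $\square$

> **Definition 3.3** (Admissible region). A non-empty compact set $R\subseteq[0,1]^2$ is *admissible* if
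>
> - it is closed under increasing either coordinate within $[0,1]$, and
> - it contains $(\alpha,c(\alpha))$, where $\alpha$ is its smallest first coordinate.

Such a set is the region on and above a non-increasing curve $f:[\alpha,1]\to[0,1]$ with $f(\alpha)\le c(\alpha)$. The curve need not be convex or continuous. Our main result says that nothing else constrains it. Limits of regions are taken in the Hausdorff distance for the maximum norm.

**Theorem 3.4.** *For a non-empty compact set $R\subseteq[0,1]^2$, the following are equivalent.*

*(a) $R(\mathcal P_n)\to R$ for some distributions $\mathcal P_n$ over $n$ binary variables, as $n\to\infty$.*

*(b) $R$ is admissible.*

*(c) Statement (a) holds with strictly positive distributions $\mathcal P_n$, each having exactly one frugal DAG, which is moreover adjacency-faithful.*

*Proof.* Clearly (c) implies (a). Assume (a). Closure under increasing a coordinate passes to the limit. The smallest first coordinate $\alpha_n$ of $R(\mathcal P_n)$ tends to that of $R$, say $\alpha$. By **Lemma 3.2**, applied to a param-minimal DAG, $R(\mathcal P_n)$ contains $(\alpha_n,\min\{1,c(\alpha_n)+1/n\})$. So $(\alpha,c(\alpha))\in R$, proving (b). For the implication from (b) to (c), see **Appendix B**. $\square$

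The construction divides the edges of a dense graph into levels and attaches a price to each level. A Markovian DAG can omit a substantial part of a level only if some vertex has about as many parents as that level's price. The difficulty is to prevent partial savings at a reduced price. We do this with a sparse graph in which every large set of vertices contains a common neighbor of almost every pair.

The most severe trade-off is a single step.

**Corollary 3.5** (No compromise). *For every $\alpha\in(0,1)$ there are distributions $\mathcal P_n$ as in Theorem 3.4(c) such that*

*(a) the frugal DAG has $o(n^2)$ edges;*

*(b) the param-minimal DAGs have $2^{(\alpha+o(1))n}$ parameters;*

*(c) every Markovian DAG has at least $2^{(1-o(1))n}$ parameters or at least $(c(\alpha)-o(1))\binom n2$ edges.*

*Proof.* Apply **Theorem 3.4** to $R=([\alpha,1]\times[c(\alpha),1])\cup(\{1\}\times[0,1])$. $\square$

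Neither alternative in (c) can be strengthened. No DAG has $2^n$ parameters, and by **Lemma 3.2** the DAGs in (b) have at most $(c(\alpha)+o(1))\binom n2$ edges.

## 4 Worst-Case Prices

We next ask how much each razor can lose by the other's standard.

**Theorem 4.1.** *For every binary distribution $\mathcal P$, every $\mathcal F\in\mathbb{Fr}(\mathcal P)$ and every $\mathcal M\in\mathbb{ParamM}(\mathcal P)$,*

*(a) $|\mathtt E(\mathcal M)|\le\frac n2\,|\mathtt E(\mathcal F)|$;*

*(b) $|\mathtt{param}(\mathcal F)|<\frac{2^n}{n}\,|\mathtt{param}(\mathcal M)|$;*

*(c) $\big(p(\mathcal F)-p(\mathcal M)\big)^2+\big(e(\mathcal M)-e(\mathcal F)\big)\le1+1/n$.*

*Proof.* For (a), let the connected components of $\mathcal F$ have sizes $n_i$. They carry mutually independent sets of variables. So, on the support of $\mathcal P$, each factor in the factorization along $\mathcal M$ depends only on the parents in its own component. Deleting edges between components therefore preserves (M1), and param-minimality implies that $\mathcal M$ has no such edges. Hence
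$$|\mathtt E(\mathcal M)|\le\sum_i\binom{n_i}2\le\frac n2\sum_i(n_i-1)\le\frac n2|\mathtt E(\mathcal F)|.$$
Part (b) follows from (1). For (c), combine $0\le p(\mathcal F)-p(\mathcal M)\le1-p(\mathcal M)$ with $e(\mathcal M)\le1-(1-p(\mathcal M))^2+1/n$. $\square$

These elementary bounds are nearly attained by a very simple causal structure. The *star* is the DAG in which one vertex $y$ has all other vertices as parents, and there are no further edges. It has $n-1$ edges and $2^{n-1}+n-1$ parameters.

**Example 4.2.** *For each $\alpha\in[0,1]$ and all large $n$, there exists a strictly positive binary distribution such that*

*(a) the star is adjacency-faithful and is the only frugal DAG;*

*(b) every param-minimal DAG has $2^{(\alpha+o(1))n}$ parameters and at least $c(\alpha)\binom n2-O(n^{3/2})$ edges;*

*(c) every param-minimal DAG reverses all but $O(\sqrt n\log n)$ arrows of the star.*

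[See **Appendix C.2** for the construction.]

As $\alpha$ varies, the two differences in **Theorem 4.1**(c) approach $1-\alpha$ and $1-(1-\alpha)^2$. That bound is therefore sharp along its whole parabola. At $\alpha=1$, the frugal DAG is a tree while every param-minimal DAG is almost complete. So the factor $n/2$ in **Theorem 4.1**(a) is asymptotically sharp, including its constant.

**Example 4.3.** *For all large $n$, there exists a strictly positive binary distribution for which the star is adjacency-faithful and is the only frugal DAG, while some Markovian DAG has at most $4n^2$ parameters.*

[See **Appendix C.2** for the construction.]

The worst-case parameter ratio thus lies between $2^n/(8n^2)$ and $2^n/n$.

## 5 Algorithmic Implications

For a fixed strictly positive multinomial distribution, the DAGs maximizing BIC are param-minimal with probability tending to one as the sample grows [Haughton, 1988; Chickering, 2002]. Lam frames the choice between BIC and edge count as a dilemma. Our results give its cost.

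Suppose the star in **Example 4.2** is the true DAG and $\alpha=1$. Minimizing edges over Markovian DAGs recovers it exactly. Exhaustive search with BIC instead returns an almost complete DAG, in which the common effect is a parent of almost all its causes. This holds for every DAG in the returned equivalence class. It also holds for almost every choice of the effect strengths in the construction, so it does not rely on a cancellation between those strengths.

The same distributions count against frugality. In **Example 4.3**, the data could equally have been generated by the DAG with at most $4n^2$ parameters. Edge counting would reject it in favor of a DAG with more than $2^{n-1}$ parameters.

Finally, a hybrid score cannot remove the dilemma. **Corollary 3.5** concerns all Markovian DAGs, so it applies to any procedure that returns one, whatever its penalty and running time.

## 6 Discussions

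Restricted faithfulness collapses the trade-off between edges and parameters to a single optimal point. Replacing it by adjacency faithfulness together with unique frugality restores every limiting trade-off that is possible with no assumption at all.

Three questions remain. First, our bounds on the worst-case parameter ratio differ by a factor of $8n$. Second, **Theorem 3.4** works at the scale of $n^2$ edges and $2^{\Theta(n)}$ parameters, and does not describe the finer trade-offs among DAGs of bounded in-degree. Third, our results concern exact independencies and parameter counts for full conditional probability tables. Finite samples, and scores that exploit context-specific structure, need a separate analysis.

## Appendix A: Switching Distributions

Split $V$ into a *core* $W$ and a set $Z$ of *address bits*. A *gadget* $g$ with strength $\theta_g\in[0,1)$ is one of the following positive densities with respect to the uniform distribution on $\{\pm1\}^W$.

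- A *parity* on a non-empty set $S\subseteq W$ has density $d_g=1+\theta_g\prod_{v\in S}x_v$.
- A *fork* $(u,w,v)$ on three distinct core vertices has density $d_g=(1+\theta_gx_ux_w)(1+\theta_gx_vx_w)$.

Given at most $2^{|Z|}$ gadgets, assign them distinct addresses $\sigma_g\in\{\pm1\}^Z$. The *switching distribution* is
$$\mathcal P(x)=2^{-n}\Big(1+\sum_g\mathbf 1[x_Z=\sigma_g]\,\big(d_g(x_W)-1\big)\Big).$$
It draws a uniform address and then runs the gadget stored there. At an unused address, the core is uniform. The distribution is strictly positive.

**Lemma A.1.** *For almost every choice of strengths, $X_u$ and $X_v$ are dependent given $X_K$, where $K\subseteq V\setminus\{u,v\}$, in each of the following cases.*

*(a) For some parity $S$, the distinct vertices $u,v$ lie in $S\cup Z$ and $S\setminus\{u,v\}\subseteq K$.*

*(b) For some fork $(u,w,v)$, we have $w\notin K$.*

*Proof.* For a fixed value $x_K$, independence requires the $2\times2$ table $\mathcal P(x_u,x_v,x_K)$ to have determinant zero. This determinant is a polynomial in the strengths. There are finitely many cases, so it suffices to find in each case an $x_K$ for which the polynomial is not identically zero. Give the gadget $g$ in question strength $1/2$, and all others strength 0.

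In case (a), we get
$$2^n\mathcal P(x)=1+\tfrac12\prod_{i\in S\cup Z}\phi_i(x_i),$$
where $\phi_i(x_i)=x_i$ for $i\in S$ and $\phi_i(x_i)=\mathbf 1[x_i=\sigma_g(i)]$ for $i\in Z$. Sum out the variables outside $K\cup\{u,v\}$, none of which is in $S$. Choose $x_K$ so that $\phi_i(x_i)=1$ for all $i\in K\cap(S\cup Z)$. The table is then proportional to $1+\lambda\phi_u(x_u)\phi_v(x_v)$ for some $\lambda>0$. The latter table has determinant
$$\lambda\,\big(\phi_u(1)-\phi_u(-1)\big)\big(\phi_v(1)-\phi_v(-1)\big)\ne0.$$

In case (b), averaging over $x_w$ turns $d_g$ into $1+\frac14x_ux_v$. The same calculation applies with $S=\{u,v\}$. $\square$

From now on, strengths are chosen as in **Lemma A.1**. Two special cases will be used repeatedly. If $\{u,v\}$ is a parity, or if $\{v\}$ is a parity and $u\in Z$, then $X_u$ and $X_v$ are dependent given *every* set of other variables.

**Lemma A.2.** *Let $\mathcal G$ be Markovian to a switching distribution, and fix a topological order.*

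*(a) For every parity $S$ and every $Z'\subseteq Z$, the last vertex of $S\cup Z'$ has all other vertices of that set as parents.*

*(b) If $w$ is the last vertex of a fork $(u,w,v)$, then $u$ and $v$ are adjacent.*

*Proof.* In either case, a missing edge would yield through (M2) a CI excluded by **Lemma A.1**. $\square$

For a DAG $\mathcal D$ on $W$, let $\mathcal D^+$ be obtained by adding the vertices of $Z$ and all edges from $Z$ to $W$.

**Lemma A.3.** *Suppose that $\mathcal D$ has a topological order in which*

- *the last vertex of each parity has the rest of that parity as parents;*
- *for each fork $(u,w,v)$, the vertex $w$ is adjacent to $u$ and $v$, and if $w$ is last among the three, then $u$ and $v$ are also adjacent.*

*Then $\mathcal D^+$ is Markovian to the switching distribution, whatever the strengths.*

*Proof.* Each gadget factorizes along $\mathcal D$. A parity is generated by drawing all variables uniformly except its last one, which depends on the rest of the parity. A fork is a Markov chain $u-w-v$, with all other variables independent of it and uniform. It factorizes along every non-collider orientation of this path, and along every complete DAG on its three vertices.

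Letting each conditional distribution depend on the address, and drawing the address bits independently, gives a factorization along $\mathcal D^+$. $\square$

## Appendix B: Proof of Theorem 3.4

It remains to show that (b) implies (c). We first construct a sparse graph, then realize every staircase-shaped trade-off, and finally approximate $R$ by staircases.

**Lemma B.1.** *On $N$ vertices there is a graph $\Gamma$ of maximum degree $O(N^{2/3})$ such that, for every non-empty vertex set $A$, only $O(N^{8/3}/|A|)$ pairs of vertices lack a common neighbor in $A$. The implied constants are absolute.*

*Proof.* By Bertrand's postulate, there is a prime $q$ with $N<q^3\le8N$. Identify the vertices with distinct non-zero vectors of $\mathbb F_q^3$, and join distinct $u,w$ when $u\cdot w=1$. All degrees are at most $q^2$.

Draw $u,v$ independently and uniformly from $\mathbb F_q^3$, and let $T$ count the $w\in A$ with $u\cdot w=v\cdot w=1$. Each $w$ is counted with probability $q^{-2}$. Two distinct vectors are both counted with probability at most $q^{-4}$, because their planes meet in at most a line. So $T$ has mean $\mu=|A|/q^2$ and variance at most $\mu$.

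Chebyshev's inequality gives $\Pr(T\le2)\le4/\mu$ when $\mu\ge4$, and this bound is trivial otherwise. Hence at most $4q^8/|A|$ ordered pairs have $T\le2$. For a pair of vertices with $T\ge3$, some counted $w$ differs from both and is a common neighbor. $\square$

Fix integers $k\ge2$ and $0\le a\le k$, and an integer sequence
$$a\ge h(a)\ge h(a+1)\ge\dots\ge h(k)\ge0.$$
In the next lemma these are held fixed as $n\to\infty$. Put
$$m=\Big\lfloor\frac{n-k^2-3-3\log n}{k}\Big\rfloor,\qquad L(h)=m^2\sum_{i=1}^h(k-i).$$

**Lemma B.2.** *For all large $n$, there is a strictly positive distribution over $n$ binary variables with the following properties.*

*(i) For each $b\in\{a,\dots,k\}$, some Markovian DAG $\mathcal G_b$ satisfies*
$$\Delta(\mathcal G_b)\le(b+1)m+o(m),\qquad|\mathtt E(\mathcal G_b)|\le L(h(b))+o(m^2).$$

*(ii) For each Markovian DAG $\mathcal G$, some $b\in\{a,\dots,k\}$ satisfies*
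$$\Delta(\mathcal G)\ge(b-6)m,\qquad|\mathtt E(\mathcal G)|\ge L(h(b))-m^2.$$

*(iii) $\mathcal G_k$ is adjacency-faithful and is the only frugal DAG.*

*Proof.* **Vertices.** Take disjoint *layers* $U_1,\dots,U_k$ of size $m$, with union $U$. We write $U_{\le i}$, $U_{<i}$ and $U_{>i}$ for the corresponding unions of layers. A pair $\{u,v\}$ with $u\in U_i$, $v\in U_j$ and $i<j$ has *level* $i$. Thus $L(h)$ counts the pairs of level at most $h$.

Call level $i$ *permanent* if $i\le h(k)$, and *optional* if $h(k)<i\le h(a)$. The *price* of an optional level is
$$b_i=\min\{b:h(b)<i\}.$$
Then $i\le a<b_i\le k$, and $b_i\le b$ holds exactly when $i>h(b)$.

The core $W$ consists of $U$, two *anchors* $r_0,r_1$, and a set $Y$ of *hubs*. There is one hub $y_0$, and one hub $y_{ij}$ for every optional $i$ and every $j$ with $i<j\le k$. The remaining vertices form $Z$. By the choice of $m$, we have $3\log n\le|Z|=O(\log n)$.

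**Orders.** For $b\in\{a,\dots,k\}$, let $\prec_b$ list the core as follows, with an arbitrary order inside each layer and each group:

1. the anchors;
2. the hubs $y_{ij}$ with $i\le h(b)$;
3. $U_1,U_2,\dots,U_{h(b)}$;
4. $U_k,U_{k-1},\dots,U_{h(b)+1}$;
5. the remaining hubs, including $y_0$.

Let $v_1,v_2,\dots$ enumerate $U\cup Y$ in the order $\prec_k$, and write $\rho_t=r_{t\bmod2}$.

**Gadgets.** Let $\Gamma$ be the graph of **Lemma B.1** on $U$. The *base graph* $B$ on $W$ consists of:

- the edges of $\Gamma$ and all pairs of permanent level;
- the edges from $y_0$ to $U_{\le a}$, and from each $y_{ij}$ to $U_{\le b_i}\cup U_j$;
- the edges $v_{t-1}v_t$ and $\rho_tv_t$ for all $t\ge2$.

We use the switching distribution with these gadgets:

- **(T1)** a parity on each single vertex of $W$ and on each edge of $B$;
- **(T2)** a parity on $U_{\le a}\cup\{y_0\}$;
- **(T3)** a parity on $\{u,v,y_{ij}\}$ for each pair $u\in U_i$, $v\in U_j$ of optional level $i$;
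- **(T4)** a fork $(u,w,v)$ for each such pair and each common $\Gamma$-neighbor $w\in U_{>i}$ of $u$ and $v$;
- **(T5)** a parity on $\{\rho_t,v_{t-1},v_t\}$ for each $t\ge2$.

There are fewer than $n^3$ gadgets, so there are enough addresses.

**Proof of (i).** Add to $B$ all pairs of level at most $h(b)$. If $b<k$, also join both anchors to all of $U\cup Y$. Orient the result along $\prec_b$ to obtain $\mathcal D_b$, and set $\mathcal G_b=\mathcal D_b^+$.

We check the conditions of **Lemma A.3**.

- They are immediate for (T1).
- In (T2), $y_0$ is last and is adjacent to the rest.
- In (T3), $y_{ij}$ is adjacent to $u$ and $v$. If $i\le h(b)$, the three vertices form a triangle. Otherwise $y_{ij}$ is last.
- In (T4), $w$ is adjacent to $u$ and $v$. If $i\le h(b)$, then $u$ and $v$ are adjacent. Otherwise $w\in U_{>i}$ precedes $u\in U_i$, so $w$ is not last.
- In (T5), the three vertices form a triangle if $b<k$. If $b=k$, then $v_t$ is last and is adjacent to the other two.

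Thus $\mathcal G_b$ is Markovian.

Each vertex has only $o(m)$ parents that lie outside $U$, are $\Gamma$-neighbors, or are neighbors on the path $v_1,v_2,\dots$. We count its other parents. For a vertex of $U$, they lie in $U_{\le h(b)}$, and for $y_0$ they lie in $U_{\le a}$. Both sets have size at most $bm$. A hub $y_{ij}$ has such parents only if $i>h(b)$, and then has at most $(b_i+1)m\le(b+1)m$ of them. Anchors have none. This proves the bound on $\Delta(\mathcal G_b)$.

Apart from the $L(h(b))$ pairs of level at most $h(b)$, each edge lies in $\Gamma$, lies on the path, or meets $V\setminus U$. There are $O(m^{5/3})$ such edges. This proves (i).

**Proof of (ii).** Let $\mathcal G$ be Markovian and fix a topological order. By (T1), its skeleton contains $B$. Call a pair *missing* if it is non-adjacent in $\mathcal G$. Call a level *depleted* if more than $m^2/k$ of its pairs are missing.

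If no level $i\le h(a)$ is depleted, take $b=a$. The edge bound holds, and **Lemma A.2**(a) applied to (T2) gives $\Delta(\mathcal G)\ge am$.

Otherwise, let $i$ be the smallest depleted level. It is optional, because permanent pairs belong to $B$. Take $b=b_i$. At most $m^2$ pairs of level below $i$ are missing. Since $h(b)<i$, the edge bound holds. It remains to find a vertex with at least $(b-6)m$ parents.

For some $j>i$, more than $m^2/k^2$ pairs between $U_i$ and $U_j$ are missing. Put $y=y_{ij}$. By (T3) and **Lemma A.2**(a), $y$ follows both ends of each of these pairs. Define
$$A=\{w\in U_{>i}:w\text{ follows }y\},\qquad A'=\{w\in U_{<i}:w\text{ follows }y\}.$$

We claim that $|A|<m$. If not, **Lemma B.1** shows that only $O(m^{5/3})$ pairs lack a common $\Gamma$-neighbor in $A$. For large $m$, one of our missing pairs $\{u,v\}$ then has such a neighbor $w$. The fork $(u,w,v)$ belongs to (T4), and $w$ is its last vertex. This contradicts **Lemma A.2**(b).

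*Case 1: $|A'|<m$.* Every vertex of $U_{\le b}\setminus(A\cup A'\cup U_i)$ precedes $y$ and is adjacent to it in $B$. So $y$ has at least $(b-3)m$ parents.

*Case 2: $|A'|\ge m$.* Let $C$ consist of the last $m$ vertices of $U_{<i}$. All of them follow $y$. At most $m^2$ pairs of level below $i$ are missing, so some $v\in C$ belongs to at most $2m$ of them. Every pair joining $v$ to another layer has level below $i$. Hence $v$ is adjacent to all but at most $3m$ vertices of $U$.

The vertices of $U_{<i}\setminus C$ precede $v$. So do those of $U_{>i}\setminus A$, since they precede $y$. Thus $v$ follows all of $U_{\le b}\setminus(A\cup C\cup U_i)$, a set of at least $(b-3)m$ vertices. At least $(b-6)m$ of these are its parents. This proves (ii).

**Proof of (iii).** The skeleton of $\mathcal G_k$ consists of $B$ and all pairs between $Z$ and $W$. By (T1) and **Lemma A.1**, $\mathcal G_k$ is adjacency-faithful. So it is frugal, and any frugal DAG $\mathcal G$ has the same skeleton.

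Fix a topological order of $\mathcal G$. Since $\rho_t$ and $v_{t-1}$ are non-adjacent, **Lemma A.2**(a) forces $v_t$ to be last in its (T5) triple. This fixes the order $v_1,v_2,\dots$ and orients all edges between the anchors and $U\cup Y$. Distinct address bits $z,z'$ are also non-adjacent, so the same lemma forces each $v\in W$ to be last in $\{v,z,z'\}$. Every edge is therefore oriented as in $\mathcal G_k$. $\square$

**Completing the proof of Theorem 3.4.** Let $R$ be admissible, with smallest first coordinate $\alpha$. For $\beta\in[\alpha,1]$, put $f(\beta)=\min\{\eta:(\beta,\eta)\in R\}$. Then $f$ is non-increasing and $f(\alpha)\le c(\alpha)$.

Fix $k\ge2$ and set $a=\lceil\alpha k\rceil$. For $a\le b\le k$, let $h(b)$ be the least non-negative integer with $c(h(b)/k)\ge f(b/k)$. The sequence is non-increasing, and $h(b)\le a$ because $c(a/k)\ge c(\alpha)\ge f(b/k)$. Since $c$ is 2-Lipschitz on $[0,1]$,
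$$f(b/k)\le c(h(b)/k)\le f(b/k)+2/k.$$

Let $\mathcal P$ be given by **Lemma B.2**. As $n\to\infty$,
$$\frac mn\to\frac1k,\qquad\frac{L(h)}{\binom n2}\to c(h/k)-\frac h{k^2},\qquad\frac{m^2}{\binom n2}\to\frac2{k^2}.$$
For large $n$, part (i) and inequality (1) give
$$p(\mathcal G_b)\le b/k+2/k,\qquad e(\mathcal G_b)\le f(b/k)+3/k.\tag{2}$$
Likewise, part (ii) gives, for every Markovian $\mathcal G$, some $b$ with
$$p(\mathcal G)\ge b/k-7/k,\qquad e(\mathcal G)\ge f(b/k)-3/k.\tag{3}$$

Both $R$ and $R(\mathcal P)$ are closed under increasing coordinates. If $(\beta,\eta)\in R$, then (2) with $b=\lceil\beta k\rceil$ puts it within $3/k$ of $R(\mathcal P)$. If $(\beta,\eta)\in R(\mathcal P)$, then (3) puts it within $7/k$ of $R$. The Hausdorff distance is thus at most $7/k$ for all sufficiently large $n$. Letting $k$ tend to infinity slowly enough with $n$ proves convergence. Part (iii) supplies the remaining assertions of (c). $\square$

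## Appendix C: Constructing the Examples

### C.1 The noisy switch

Take $Z=\{z\}$ and $W=\{1,2,y\}$, with parities $\{1,y\}$ and $\{2,y\}$. Summing out $x_y$ leaves the uniform distribution, so $\mathcal G^*$ is Markovian. At either address the core factorizes along $1\to y\to2$ with $X_1$ uniform, so $\mathcal G'$ is Markovian too.

By **Lemma A.2**(a), every Markovian DAG joins $y$ to 1 and to 2. It also gives $z$ a neighbor in each of $\{1,y\}$ and $\{2,y\}$. With only three edges, the third must join $z$ and $y$. The same lemma then makes $y$ last in both $\{z,1,y\}$ and $\{z,2,y\}$. Hence $\mathcal G^*$ is the only frugal DAG. $\square$

### C.2 Examples 4.2 and 4.3

Let $H$ be a graph on a non-empty set $U$, properly colored with $\chi$ colors. Take $W=U\cup\{y\}$. Let $\mathcal P_H$ be the switching distribution with parities $\{y\}$, $\{y,u\}$ for each $u\in U$, and $\{y,u,v\}$ for each edge $uv$ of $H$.

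**Lemma C.1.** *The star is adjacency-faithful to $\mathcal P_H$ and is its only frugal DAG. For every param-minimal DAG $\mathcal M$, there is a set $U_0\subseteq U$ of size at most $\chi(1+\log n)$ such that*

- *$y\to u$ is in $\mathcal M$ for all $u\in U\setminus U_0$;*
- *every edge of $H$ not contained in $U_0$ is an adjacency of $\mathcal M$.*

*Proof.* Every parity contains $y$, so summing out $x_y$ leaves the uniform distribution. Hence the star is Markovian. It is adjacency-faithful by **Lemma A.1**, and every frugal DAG has its skeleton. In such a DAG, **Lemma A.2**(a) makes $y$ last in $\{y,u\}\cup Z$ for every $u\in U$. So that DAG is the star.

Now fix a topological order of $\mathcal M$. Let $Q$ be the initial segment ending at the last vertex of $Z\cup\{y\}$, and put $U_0=Q\cap U$. The vertices of $U\setminus U_0$ follow $y$, so both listed properties follow from **Lemma A.2**(a). It remains to bound $|U_0|$.

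Apply the same lemma to $\{y\}\cup Z$ and to $\{y,u\}\cup Z$ for each $u\in U_0$. It shows that the last vertex of $Q$ has all other vertices of $Q$ as parents. Thus $Q$ contributes at least $2^{|Q|-1}$ parameters to $\mathcal M$.

The marginal on $Q$ is the switching distribution that retains just the parities contained in $Q$. Let $C$ be a largest color class within $U_0$. Join $y$ to every vertex of the induced graph $H[U_0]$, and orient the result along an order with $y$ first and $C$ last. Call this DAG $\mathcal D$. Every retained parity is a clique, so $\mathcal D^+$ is Markovian to the marginal by **Lemma A.3**. All its parent sets avoid $C$, so it has at most $n\,2^{|Q|-|C|}$ parameters.

Replace the part of $\mathcal M$ on $Q$ by $\mathcal D^+$, keeping all other parent sets. Since $Q$ is an initial segment, the result is acyclic, and it is Markovian by (M1). Param-minimality gives
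$$2^{|Q|-1}\le n\,2^{|Q|-|C|}.$$
Hence $|C|\le1+\log n$, and $|U_0|\le\chi|C|\le\chi(1+\log n)$. $\square$

**Example 4.2.** Take $|Z|=\lceil2\log n\rceil$ and $|U|=m=n-1-|Z|$. There are at most $n^2$ parities, so there are enough addresses. Divide $U$ into one distinguished class of size $m-\lfloor\alpha m\rfloor$ and at most $\lceil\sqrt m\rceil$ further classes, each of size at most $\lceil\sqrt m\rceil$. Let $H$ join all vertices in different classes. It has at least $c(\alpha)\binom n2-O(n^{3/2})$ edges, and $\chi=O(\sqrt n)$.

**Lemma C.1** gives (a). It also gives (c), because $|U_0|+|Z|=O(\sqrt n\log n)$. A param-minimal DAG $\mathcal M$ omits at most $\binom{|U_0|}2=O(n\log^2n)$ edges of $H$, which proves the edge bound in (b). By **Lemma 3.2** and the strict monotonicity of $c$, that bound implies $p(\mathcal M)\ge\alpha-o(1)$.

For the reverse inequality, join $y$ to all of $H$ and orient along an order with $y$ first and the distinguished class last. **Lemma A.3** yields a Markovian DAG of in-degree at most $\alpha m+|Z|+1$. By (1), $p(\mathcal M)\le\alpha+o(1)$. $\square$

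**Example 4.3.** Take $H$ without edges and $|Z|=\lceil\log n\rceil$, which suffices for the $|U|+1\le n$ parities. **Lemma C.1** gives the claims about the star. Let $\mathcal D$ have the edges $y\to u$ for all $u\in U$. By **Lemma A.3**, $\mathcal D^+$ is Markovian. Its largest in-degree is $|Z|+1$, so it has at most $n\,2^{|Z|+1}\le4n^2$ parameters. $\square$
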